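# A causal covering-packing duality between zero-delay coding, control and channel coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a channel about which only two things are known: it is causal, and it communicates a source within distortion $D$ with probability tending to one. It is proved that the largest rate of reliable communication which one random code can guarantee over all such channels is the nonanticipative rate-distortion function $R(D)$. The same number is the exponent of a fractional zero-delay covering problem, and both problems have a strong converse.

This holds, for every $D$ above the least distortion attainable at finite information rate, in two settings. The first is any stationary ergodic source with an additive distortion whose reproductions can be quantized. Finite alphabets, and squared error with finite variance, are included. The second is a fully observed plant with i.i.d. disturbances, under continuity, compactness and steerability conditions. Here $R(D)$ is the minimum directed information. Communicating finite Markov decision processes are included. So are controllable linear plants with positive definite quadratic cost and any noise having a density and finite variance.

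In both settings, over a discrete memoryless channel with feedback whose capacity is below $R(D)$, the probability that zero-delay coding or control meets the level $D$ tends to zero.

## 1. Introduction

Suppose a channel $b$ communicates a source $X$ within distortion $D$, and does so *without delay*.

In detail, the channel reads $X_1,\dots,X_n$ in order and emits $Y_t$ before it sees $X_{t+1}$. Its output satisfies

$$\lim_{n\to\infty}\Pr\big(d^n(X^n,Y^n)>nD\big)=0. \tag{1}$$

Nothing else is known about $b$. It may be a quantizer, a filter or a real-time link. It may also be a control system. In that case $X$ is the disturbance, $Y$ is the control signal and $d^n$ is the cost of the resulting trajectory.

Two problems arise.

- *Covering problem:* how many reproduction sequences does such a channel need? They are counted fractionally. A channel has *weight* at most $M$ if its output law is dominated, for every input, by one fixed measure of mass $M$. For a deterministic channel this counts the codewords. Denote the least exponent of the weight by $K(D)$.
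- *Packing problem:* at what rate can one random code communicate reliably over every causal channel satisfying (1)? Denote the largest rate by $C(D)$.

Without causality, Agarwal and Mitter [1] related the two problems for a source uniform on a type class. The rate obtained there is Shannon's rate-distortion function.

The natural candidate in the causal case is the nonanticipative rate-distortion function $R(D)$, the least mutual information rate of a causal channel with expected distortion $D$. It can exceed Shannon's function. For a Gauss-Markov source with coefficient $a$ and innovation variance $\sigma^2$, the two are $\frac12\log(a^2+\sigma^2/D)$ and $\frac12\log(\sigma^2/D)$ at small $D$. In general, zero-delay source codes do not attain $R(D)$. It is nevertheless proved here that

$$C(D)=K(D)=R(D) \tag{2}$$

for the ergodic sources and steerable plants of Section 3, at every $D$ above the least distortion attainable at finite information rate. In these models, every controller which meets the cost level $D$ is a channel of Shannon capacity at least $R(D)$ from disturbance to control. One code works for all such controllers, and one of them has capacity exactly $R(D)$.

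The code is roughly as follows. Codewords are independent samples of the source. Having received $y^n$, the decoder keeps a codeword only if it is within distortion $D$ of $y^n$ *and* $y^n$ shows no empirical sign of anticipating it. The sequences which pass form the *causal ball* around $y^n$. The transmitted codeword passes with high probability, by a martingale inequality. Both problems then depend on the single quantity

$$\sup_{y^n}\Pr\big(X\text{ lies in the causal ball around }y^n\big). \tag{3}$$

The main work is to show that (3) has exponent $R(D)$. A large ball gives a joint law which is causal only in the weak sense that finitely many time averages nearly vanish. From such laws an exactly causal channel has to be built, with almost the same distortion and information. This is Lemma 2.

## 2. Literature survey

Agarwal, Sahai and Mitter [2] showed that bits can be sent at all rates below Shannon's rate-distortion function over a black box which communicates an i.i.d. source. The covering-packing proof is in [1], and an extension to finite-alphabet $\psi$-mixing sources is in [3]. Their boxes may look ahead. The random codebook and the layering argument used below come from these papers.

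Gorbunov and Pinsker [4] introduced $R(D)$, and Tatikonda, Sahai and Mitter [5] brought it into control. Tanaka, Mohajerin Esfahani and Mitter [6] computed it for linear-quadratic-Gaussian control. It is attained over specially matched channels [5], [10], and in the limit of many parallel independent sources [9]. Kostina and Hassibi [7] bound it for non-Gaussian linear plants, and remark that it has no direct operational interpretation unless the channel is matched. Atay, Chandrasekaran and Kostina [8] show for nonlinear plants that the least average coding rate is within an additive logarithmic gap of it. Equation (2) answers a different operational question, for a single source or plant, with no gap and with a strong converse.

Sahai and Mitter [11] placed bits in the disturbance of an unstable linear plant to show that a stabilizing loop must carry data. Elia [12] derived feedback codes from stabilizing controllers. The rates in these works are set by the unstable eigenvalues, whereas (2) gives the whole tradeoff with cost. Rips and Sabag [13] study a controller which is designed to signal through the plant. In the present paper the controller is unknown and does not cooperate.

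Several tools are borrowed.

- Proving a strong converse by conditioning on a rare event is the change-of-measure method; see Tyagi and Watanabe [14].
- Characterizing causality by martingale test functions is standard in causal transport [15].
- Stationary realizations of $R(D)$ are studied in [4] and by Derpich, Guerrero and Østergaard [16].
- The device for sources which are not ergodic in blocks is Gallager's [17, Section 9.8].
- The logarithm of the least weight is Sibson's information of order infinity [18].

## 3. Notation and definitions

Logarithms are natural, alphabets are standard Borel, and $\mathrm{KL}$ is relative entropy. Write $x_s^t=(x_s,\dots,x_t)$ and $x^t=x_1^t$. The law of the input process $X$ is $P$.

A *causal channel* of length $n$ is a kernel $b^n$ from $\mathcal X^n$ to $\mathcal Y^n$ of the form $\prod_t b_t(dy_t\mid x^t,y^{t-1})$. Equivalently, $Y_t=f_t(X^t,V)$ with $V$ independent of $X$. A causal channel $b$ is a sequence $\langle b^n\rangle_1^\infty$ of these. It *communicates $X$ within $D$* if (1) holds.

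Define

$$R_n(D)=\frac1n\inf\big\{I(X^n;Y^n): b^n\text{ causal},\ E\,d^n\le nD\big\},\qquad R(D)=\limsup_n R_n(D).$$

Mixtures of causal channels are causal, so $R$ is convex and nonincreasing. Put $D_0=\inf\{D:R(D)<\infty\}$. Then $R$ is finite and continuous on $(D_0,\infty)$.

The channel $b^n$ has *weight at most $M$* if some probability measure $Q$ satisfies $b^n(\cdot\mid x^n)\le MQ$ for all $x^n$. The covering exponent $K(D)$ is the infimum of $\rho$ for which some causal channel communicates $X$ within $D$ with weight at most $e^{n\rho}$ for all large $n$.

A *random code* of rate $\rho$ is an encoder and decoder for $\lceil e^{n\rho}\rceil$ messages, drawn jointly and independently of the channel. There is no feedback, and error probabilities are averaged over the draw. The packing rate $C(D)$ is the supremum of $\rho$ for which one sequence of random codes has maximal error probability tending to zero over every causal channel that communicates $X$ within $D$.

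*Ergodic sources.* Here $X=(X_t)_{t\in\mathbb Z}$ is stationary and ergodic, and $d^n=\sum_{t=1}^n d(x_t,y_t)$ with $d\ge0$. The following is assumed.

**(Q)** For every $\epsilon>0$ there are a measurable $q:\mathcal Y\to\mathcal Y$ with finite range and a function $e\ge0$ with $Ee(X_0)\le\epsilon$ such that
$$d(x,q(y))\le(1+\epsilon)d(x,y)+e(x)\quad\text{for all }x,y,$$
and $Ed(X_0,y)<\infty$ for every $y$ in the range of $q$.

*Steerable plants.* Here $X_1,X_2,\dots$ are i.i.d. with law $p$. The state $S_t$ and the *condition* $Z_t=(S_t,Y_t)$ obey

$$S_t=F(Z_{t-1},X_t),\qquad Z_0=z_0,\qquad d^n=\sum_{t=1}^n c(Z_t).$$

The spaces $\mathcal X$, $\mathcal S$ and $\mathcal Y$ are Polish, and $\mathcal Z=\mathcal S\times\mathcal Y$. The map $F$ is continuous. The cost $c:\mathcal Z\to[0,\infty)$ has compact sublevel sets.

The next assumption says that, at a bounded price, the plant can be made to behave as if it had just left any chosen condition.

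**(S)** For every $\epsilon>0$ there are a constant $\Gamma$, a countable set of finite action words $\alpha$ with code lengths $\lambda(\alpha)$ satisfying $\sum_\alpha e^{-\lambda(\alpha)}\le1$, and a measurable, causal, randomized *steering rule*. Given $Z_0=z$ and a target $z'$, the rule applies a word $\alpha=Y^{\tau-1}$ from the set. It stops at an almost surely finite time $\tau\ge1$, after seeing $X_\tau$, and names an $\tilde X\in\mathcal X$ such that

$$S_\tau=F(z',\tilde X),\qquad \operatorname{law}(\tilde X)\le(1+\epsilon)p, \tag{4}$$

$$E\Big[\lambda(\alpha)+\sum_{1\le t<\tau}c(Z_t)\Big]\le\Gamma\big(1+c(z)+c(z')\big). \tag{5}$$

Examples satisfying (Q) and (S) are given in Proposition 1.

For a plant, causality gives

$$I(X^n;Y^n)=\sum_t I(X^t;Y_t\mid Y^{t-1})\ge\sum_t I(S^t;Y_t\mid Y^{t-1}).$$

Equality holds if the controller sees only states and its own actions. Any causal channel can be replaced by such a controller without changing the law of $(S^n,Y^n)$. Thus $R(D)$ is the minimum directed information from state to action, as in [6]–[8].

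## 4. Causal covering-packing duality

**Theorem 1.** *Consider an ergodic source or a steerable plant as in Section 3, and let $D>D_0$.*

*(a) For every $0<\rho<R(D)$ there are random codes of rate $\rho$ and numbers $\delta_n\to0$ such that, for every causal channel and every message,*
$$\Pr(\text{error})\le\Pr\big(d^n(X^n,Y^n)>nD\big)+\delta_n .$$

*(b) For every $0<\rho<R(D)$ there are numbers $\delta_n\to0$ such that every causal channel of weight at most $e^{n\rho}$ has $\Pr(d^n\le nD)\le\delta_n$.*

*(c) Some causal channel communicates $X$ within $D$ and has weight at most $e^{nR(D)+o(n)}$. Over this channel, every sequence of codes of rate above $R(D)$ has average error probability tending to one.*

*In particular $C(D)=K(D)=R(D)$. For a plant, $\delta_n$ decays exponentially in (a) and (b).*

*Proof.* The two problems are treated together, through the same family of balls.

***Tests of causality.*** A countable family of statistics of $(x,y^n)$, called tests, is fixed in each model.

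*Tests for a source.* Let $T$ be the shift, $(T^tx)_s=x_{s+t}$. Fix $(q_i,e_i)$ as in (Q) with $\epsilon=1/i$. Extend the sequence $q_i(y)=(q_i(y_t))_t$ outside $1\le t\le n$ by a fixed letter of the range of $q_i$. Fix finite-valued maps $\xi_1,\xi_2,\dots$ on $\mathcal X$, each refining the previous one, which generate the Borel sets. Let $h_i$ be the entropy rate of $(\xi_i(X_t))_t$.

Call $g$ an *innovation* if it is bounded, depends only on $x_{\le m}$ for some $m\ge1$, and has $E[g(X)\mid X_{\le0}]=0$. Innovations are dense in

$$\mathcal N=\{g\in L^1(P):E[g\mid X_{\le0}]=0\}.$$

Indeed, one approximates by a bounded function of some $x_{\le m}$ and subtracts its conditional mean. Fix a countable dense set $\mathcal G_0$ of innovations.

Fix also a countable set $\mathcal G$ of bounded functions which is dense in $L^1(P)$ and closed under rational linear combinations, absolute values and shifts. It is chosen to contain:

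- the constant $1$ and the set $\mathcal G_0$;
- the indicators of cylinder events of each process $(\xi_i(X_t))_t$;
- the functions $\min\{(d(x_0,y)-e_i(x_0))^+,k\}$, for $i,k\ge1$ and $y$ in the range of $q_i$.

The tests are the absolute values of

$$\frac1n\sum_{t=1}^n g(T^tx)-Eg(X),\qquad g\in\mathcal G, \tag{6}$$

$$-\frac1n\log\Pr\big(\xi_i(X_t)=\xi_i(x_t),\ 1\le t\le n\big)-h_i, \tag{7}$$

$$\frac1n\sum_{t=1}^n g(T^tx)\,\mathbf 1\{T^tq_i(y)\in w\},\qquad g\in\mathcal G_0. \tag{8}$$

Here $i\ge1$, and $w$ ranges over cylinders on the coordinates $\le0$.

*Tests for a plant.* On $\mathcal X$, and on each $(\mathcal X\times\mathcal Z)^a$ with $a\ge1$, fix a countable family of bounded continuous functions which contains $1$ and determines weak convergence. For $g$ and $\psi$ in these families, the tests are the absolute values of

$$\frac1n\sum_{t=a}^{n-1}\big(g(x_{t+1})-Eg(X_1)\big)\,\psi\big(x_{t-a+1}^t,z_{t-a+1}^t\big). \tag{9}$$

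The conditions $z_t$ are computed from $(x^n,y^n)$.

In either model, enumerate the tests as $\Delta_1^n,\Delta_2^n,\dots$.

**Lemma 1.** *For every $j$ and $\epsilon>0$, $\Pr(\Delta_j^n(X,Y^n)>\epsilon)\to0$ uniformly over causal channels. For a plant the convergence is exponential.*

*Proof.* Tests (6) and (7) do not involve the channel. They tend to zero by the ergodic theorem and the Shannon-McMillan theorem.

In (8), the term at time $t$ is bounded and is a function of $(X_{\le t+m},V)$. It has mean zero given $(X_{\le t},V)$. Splitting the times into residue classes modulo $m$ gives $m$ sums of martingale differences, and Azuma's inequality applies to each. The same argument with $m=1$ handles (9). ∎

***Joint typicality.*** For an integer $J$, the *causal ball* around $y^n$ is

$$\mathcal B_J(y^n)=\Big\{x:\ d^n(x^n,y^n)\le nD,\ \ \max_{j\le J}\Delta_j^n(x,y^n)\le1/J\Big\}.$$

Put $v_n=\sup_{y^n}P(\mathcal B_J(y^n))$. By Lemma 1, for each fixed $J$ there are $\omega_n\to0$ such that every causal channel satisfies

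$$\Pr\big(X\in\mathcal B_J(Y^n)\big)\ge\Pr(d^n\le nD)-\omega_n. \tag{10}$$

***Codebook generation and decoding.*** Draw $\lceil e^{n\rho}\rceil$ independent copies of the whole process $X$. To send a message, feed coordinates $1,\dots,n$ of its copy into the channel. If exactly one copy lies in the causal ball around the received sequence, the decoder declares that message. Otherwise it declares an error.

***Error analysis.***

- *Packing problem.* The transmitted copy has law $P$, and the other copies are independent of the output. By (10) and the union bound,
$$\Pr(\text{error})\le\Pr(d^n>nD)+\omega_n+e^{n\rho}v_n. \tag{11}$$

- *Covering problem.* If $b^n(\cdot\mid x^n)\le e^{n\rho}Q$, the law of $(X,Y^n)$ is at most $e^{n\rho}P\times Q$. By (10),
$$\Pr(d^n\le nD)\le\omega_n+e^{n\rho}v_n. \tag{12}$$

It remains to bound $v_n$, which appears in both.

***Calculation.*** The next lemma turns joint laws which pass the tests into causal channels. These laws need not be causal, and their input marginal need not be $P$.

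**Lemma 2.** *Let $r,D'\ge0$ be finite. Suppose that, for $n$ in an infinite set, $\nu_n$ is a law of $(X,Y^n)$, with output marginal $\nu_{n,Y}$, such that*

$$\mathrm{KL}(\nu_n\,\|\,P\times\nu_{n,Y})\le nr,\qquad E_{\nu_n}d^n\le nD', \tag{13}$$

*and every $\Delta_j^n$ tends to zero in $\nu_n$-probability. Then for every $\eta>0$ and all large $n$ there is a causal channel which, with input law $P$, satisfies*

$$I(X^n;Y^n)\le n(r+\eta),\quad Ed^n\le n(D'+\eta),\quad \Pr\big(d^n>n(D'+\eta)\big)\le\eta. \tag{14}$$

***Proof of Lemma 2 for a source.*** Fix $\epsilon=1/i$, write $(q,e)=(q_i,e_i)$, and put $\hat Y=q(Y)$.

*Step 1: a stationary limit.* Pass to a subsequence along which

$$\Lambda(g,w)=\lim_n E_{\nu_n}\frac1n\sum_{t=1}^n g(T^tX)\mathbf 1\{T^t\hat Y\in w\}$$

exists for all $g\in\mathcal G$ and all cylinders $w$. By (6), $|\Lambda(g,w)|\le E_P|g|$. Also $\Lambda(|g|,w)\ge0$. Hence $\Lambda(\cdot,w)$ extends to a positive functional on $L^1(P)$, and

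$$\Lambda(g,w)=E_P[gf_w]\qquad\text{for some }0\le f_w\le1.$$

The $f_w$ are additive in $w$, and (6) shows that $f_w=1$ when $w$ is the whole space. Shifting the sum by one step gives $f_{T^{-1}w}=f_w\circ T$. So the $f_w$ are the conditional probabilities of a process $\bar Y$ given $X$, where $X$ has law $P$ and $(X,\bar Y)$ is stationary.

Apply the definition of $\Lambda$ to the truncated distortions in $\mathcal G$, and let the truncation level grow. By (Q) and (13),

$$E\big(d(X_0,\bar Y_0)-e(X_0)\big)^+\le(1+\epsilon)D'.$$

Therefore $Ed(X_0,\bar Y_0)\le(1+\epsilon)D'+\epsilon$.

Let $w$ be a cylinder on the coordinates $\le0$. By (8) and density, $E[gf_w]=0$ for all $g\in\mathcal N$. The choice $g=f_w-E[f_w\mid X_{\le0}]$ gives $Eg^2=0$. By stationarity, the law of $\bar Y_{\le t}$ given $X$ depends only on $X_{\le t}$.

*Step 2: information in the limit.* Let $U_t=\xi_j(X_t)$, and write $h(\cdot)$ for entropy rates of the stationary processes. By (13), data processing and (7),

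$$H_{\nu_n}(U^n\mid\hat Y^n)\ge E_{\nu_n}[-\log P_{U^n}(U^n)]-nr\ge n\big(h(U)-r-o(1)\big).$$

Cut $U^n$ into blocks of length $L$, once for each of the $L$ offsets. This gives

$$L\,H_{\nu_n}(U^n\mid\hat Y^n)\le\sum_{u=0}^{n-L}H_{\nu_n}\big(U_{u+1}^{u+L}\mid\hat Y_{u+1}^{u+L}\big)+O(L^2).$$

Conditional entropy is concave in the joint law, and the average of these block laws converges to the law of $(U^L,\bar Y^L)$. Hence $H(U^L\mid\bar Y^L)\ge L(h(U)-r)$. Letting $L\to\infty$ and rearranging,

$$h(U,\bar Y)-h(U)\ge h(\bar Y)-r. \tag{15}$$

For all $k,L,m$, stationarity gives

$$H(U^{kL},\bar Y^{kL})-H(U_{1-m}^{kL+m})\le H(\bar Y^{kL}\mid U_{1-m}^{kL+m})\le kH(\bar Y^L\mid U_{1-m}^{L+m}).$$

Divide by $k$, let $k\to\infty$ and use (15). Then let $j,m\to\infty$. By martingale convergence, $H(\bar Y^L\mid X)\ge L(h(\bar Y)-r)$. One can therefore fix $L$ with

$$I(X;\bar Y^L)\le L(r+\epsilon).$$

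*Step 3: a causal channel.* By Step 1, the law of $\bar Y^L$ given $X$ factors as $\prod_{t=1}^L\kappa_t(y_t\mid y^{t-1},X_{\le t})$. Replace each factor by its conditional expectation given $X_{1-m}^t$. As $m\to\infty$, the new factors converge almost surely to the old ones. The output alphabet is finite and each $d(X_0,y)$ is integrable. By dominated convergence, for some $m$ the new block kernel has

$$\text{information}\le L(r+2\epsilon),\qquad\text{expected distortion}\le L\big((1+\epsilon)D'+2\epsilon\big).$$

The channel first emits a fixed letter $m$ times. It then produces $L$ groups. Each group consists of $k$ blocks generated by this kernel, followed by one fixed letter. Take $k$ as large as the length $n$ permits, and fill the boundedly many remaining places with the fixed letter.

The blocks use independent randomness, so their informations are subadditive. Thus $I(X^n;Y^n)\le n(r+2\epsilon)$.

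For the distortion, realize the randomness by i.i.d. variables $V_t$, so that $(X,V)$ is ergodic. The block which starts after time $u$ has distortion $\phi\circ T^u$, for a fixed integrable function $\phi$ of $(X,V)$. The averages $k^{-1}\sum_{l<k}\phi\circ T^{lL}$ converge in $L^1$ to a $T^L$-invariant function $\bar\phi$.

The $L$ groups start in different residue classes modulo $L$. So $d^n/n$ converges in $L^1$ to $L^{-2}\sum_{u<L}\bar\phi\circ T^u$. This function is $T$-invariant, hence equal to the constant $E\phi/L$. For small $\epsilon$, (14) follows. ∎

***Proof of Lemma 2 for a plant.***

*Step 1: a stationary limit.* Under $\nu_n$, consider a window of $(X_t,Z_t)$ of fixed length at a uniformly random position. The laws of its disturbance coordinates converge to $p$, by (9) with $\psi=1$. The laws of its conditions are tight, since their mean cost is bounded and $c$ has compact sublevel sets. Along a subsequence, all window laws therefore converge weakly to those of a stationary process $(\bar X_t,\bar Z_t)$, where $\bar Z_t=(\bar S_t,\bar Y_t)$.

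Continuity of $F$ gives $\bar S_t=F(\bar Z_{t-1},\bar X_t)$. Lower semicontinuity of $c$ gives $Ec(\bar Z_0)\le D'$. By (9), $\bar X_{t+1}$ has law $p$ and is independent of $(\bar X,\bar Z)_{\le t}$. Consequently the conditional law $\kappa(dy^L\mid z,x^L)$ of $\bar Y^L$ given $(\bar Z_0,\bar X^L)$ is causal in $x^L$.

*Step 2: information in the limit.* Put

$$\theta_t=E_{\nu_n}\mathrm{KL}\big(\nu_n(X_t\in\cdot\mid X^{t-1},Y^n)\,\|\,p\big).$$

By the chain rule and (13), $\sum_{t\le n}\theta_t\le nr$. The variable $G_u=(Z_u,Y_{u+1}^{u+L})$ is a function of $(X^u,Y^n)$. The chain rule and data processing give

$$\mathrm{KL}\big(\operatorname{law}(X_{u+1}^{u+L},G_u)\,\|\,p^L\times\operatorname{law}(G_u)\big)\le\sum_{t=u+1}^{u+L}\theta_t .$$

Average over $1\le u\le n-L$. Relative entropy is jointly convex and weakly lower semicontinuous. Hence, for every $L$,

$$I(\bar X^L;\bar Y^L\mid\bar Z_0)\le I(\bar X^L;\bar Z_0,\bar Y^L)\le Lr. \tag{16}$$

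*Step 3: a controller.* Fix $0<\epsilon\le1$ and the steering rule of (S). Put $\Gamma'=\Gamma(1+c(z_0)+3D')$, and then choose $L\ge\Gamma'/\epsilon^2$. The controller works in cycles. In cycle $j$ it does the following.

1. It draws a fresh target $Z_j'$ with the law of $\bar Z_0$.
2. It steers towards $Z_j'$, applying a word $\alpha_j$ and obtaining $\tilde X_j$ at some time $\tau$.
3. At the times $\tau,\dots,\tau+L-1$ it generates a block of actions $\mathbf Y_j$ from $\kappa(\cdot\mid Z_j',\mathbf X_j)$, where $\mathbf X_j=(\tilde X_j,X_{\tau+1},\dots,X_{\tau+L-1})$.

By (4), during the block the plant follows exactly the trajectory which starts at $Z_j'$ and is driven by $(\mathbf X_j,\mathbf Y_j)$. Disturbances after a stopping time are again i.i.d. So, conditionally on the earlier cycles,

$$\operatorname{law}(Z_j',\mathbf X_j,\mathbf Y_j)\le(1+\epsilon)\operatorname{law}(\bar Z_0,\bar X^L,\bar Y^L). \tag{17}$$

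The block thus has conditional expected cost at most $(1+\epsilon)LD'$, and its last condition has expected cost at most $2D'$. By (5), the steering cost plus $\lambda(\alpha_j)$ has expectation at most $\Gamma'$ in each cycle.

The first $k=\lceil n/L\rceil$ cycles cover the times $1,\dots,n$. Hence

$$Ed^n\le kL\big((1+\epsilon)D'+\epsilon^2\big).$$

By (17), the block costs are uniformly integrable. The weak law for martingale differences shows that their sum is at most $kL((1+\epsilon)D'+\epsilon)$ with probability tending to one. By Markov's inequality, the total steering cost exceeds $\epsilon kL$ with probability at most $\epsilon$.

It remains to bound the information. Let $\Omega$ consist of all disturbances and all the randomness used in steering. Put $W_j=(Z_j',\alpha_j,\mathbf Y_j)$. Since $Y^n$ is a function of $W^k$,

$$I(X^n;Y^n)\le\sum_{j=1}^kI(\Omega;W_j\mid W^{j-1}).$$

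Expand each term by the chain rule. The target $Z_j'$ contributes zero. The word $\alpha_j$ contributes at most $H(\alpha_j)\le E\lambda(\alpha_j)\le\Gamma'$.

Given $(\Omega,W^{j-1},Z_j',\alpha_j)$, the vector $\mathbf X_j$ is determined and $\mathbf Y_j$ has law $\kappa(\cdot\mid Z_j',\mathbf X_j)$. Let $\bar\kappa(\cdot\mid z)$ be the law of $\bar Y^L$ given $\bar Z_0=z$. By (16) and (17), the block $\mathbf Y_j$ contributes at most

$$E\,\mathrm{KL}\big(\kappa(\cdot\mid Z_j',\mathbf X_j)\,\|\,\bar\kappa(\cdot\mid Z_j')\big)\le(1+\epsilon)Lr.$$

Thus $I(X^n;Y^n)\le kL((1+\epsilon)r+\epsilon^2)$. For small $\epsilon$, (14) follows. ∎

***The size of a causal ball.*** Let $0<r<R(D)$. Then there is a $J$ such that

$$v_n\le e^{-nr}\quad\text{for all large }n. \tag{18}$$

Suppose not. Then there are increasing lengths $n_J$ and centres $y^{(J)}$ with $P(\mathcal B_J(y^{(J)}))>e^{-n_Jr}$. Under $\nu_{n_J}$, let the output equal $y^{(J)}$, and let $X$ have law $P$ conditioned on this ball. These laws satisfy the hypotheses of Lemma 2 with $D'=D$. Hence $R(D+\eta)\le r+\eta$ for every $\eta>0$. By continuity $R(D)\le r$, a contradiction.

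Taking $\rho<r<R(D)$ in (11), (12) and (18) proves (a) and (b), with

$$\delta_n=\omega_n+e^{-n(r-\rho)}$$

for large $n$. For a plant this is exponentially small, by Lemma 1.

***A channel which meets both bounds.*** Take $D_0<D'<D$, and choose nearly optimal channels in the definition of $R_n(D')$. By Lemma 1, their joint laws satisfy the hypotheses of Lemma 2 for any $r>R(D')$. Let $D'\uparrow D$ and $\eta\downarrow0$ slowly, with $\eta<D-D'$. This yields causal channels $b^n$ with

$$\Pr(d^n>nD)\to0,\qquad\limsup_n\frac1nI(X^n;Y^n)\le R(D). \tag{19}$$

Let $\mu$ be the joint law, and let $Q=\prod_tQ_t(dy_t\mid y^{t-1})$ be the output law. The mutual information is $\sum_tE\,\mathrm{KL}(b_t\|Q_t)$, and it is finite. After a change on a null set of histories, $b_t$ therefore has a density $\beta_t(x^t,y^t)$ with respect to $Q_t$.

Put $\ell_t=\beta_1\cdots\beta_t$ and $\ell_0=1$. Then $\ell_t$ is a martingale of mean one under $P\times Q$, and $\mu=\ell_n\cdot(P\times Q)$.

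Let $\iota_n=n^{-1}(\log\ell_n)^+$. For $0<\rho<R(D)$, (10), (18) and (19) give

$$\mu(\iota_n\le\rho)\le\mu\big(X\notin\mathcal B_J(Y^n)\big)+e^{n\rho}v_n\to0.$$

Hence $E(R(D)-\iota_n)^+\to0$. Since $-u\log u\le1$, also $E\iota_n\le(I(X^n;Y^n)+1)/n$. With (19), this gives $E(\iota_n-R(D))^+\to0$. There are thus numbers $a_n=nR(D)+o(n)\ge0$ with

$$\mu(\ell_n>e^{a_n})\to0.$$

Put $M_n=e^{a_n+\sqrt n}$, and modify $b^n$ as follows. At the first time $t$ when the proposed output would make $\ell_t>M_n$, discard it. Draw that output and all later ones from $Q$, conditionally on $y^{t-1}$. The new channel is causal.

For any input, the paths with no intervention have density at most $M_n$ with respect to $Q$. The paths with an intervention at time $t$ have density at most $\ell_{t-1}\le M_n$. The weight is therefore at most

$$(n+1)M_n=e^{nR(D)+o(n)}.$$

By the maximal inequality, the probability of an intervention is at most

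$$\mu(\ell_n>e^{a_n})+e^{a_n}(P\times Q)\big(\max_t\ell_t>M_n\big)\le\mu(\ell_n>e^{a_n})+e^{-\sqrt n}\to0.$$

So the new channel still communicates $X$ within $D$.

***Completing the proof.*** Consider a code with $N$ messages over a channel of weight at most $M$. Its decoding sets $\mathcal D_m$ are disjoint. Its average probability of correct decoding is therefore at most

$$\frac1N\sum_m MQ(\mathcal D_m)\le\frac MN.$$

The bound survives averaging over a random code, which proves (c).

Parts (a) and (c) give $C(D)=R(D)$. Parts (b) and (c) give $K(D)=R(D)$. ∎

## 5. Discussion and recapitulation

The duality lies in (11) and (12), where the size of a causal ball controls both the packing error and the fraction of the source covered.

These balls also cover in the ordinary sense. Take the channel of Theorem 1(c), dominated by $MQ$, and draw $\lceil nM\rceil$ centres independently from $Q$. Let $\pi(x)$ be the probability that, on input $x$, the channel's output has $x$ in its ball. Then $x$ is missed by all the drawn balls with probability at most $e^{-n\pi(x)}$. By (10), $\pi(X)\to1$ in probability. Thus $e^{nR(D)+o(n)}$ causal balls cover almost all of the source. By (18), no smaller exponent works for every $J$.

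The technical conditions hold in the standard examples.

**Proposition 1.** *Condition (Q) holds if $\mathcal Y$ is finite and each $d(X_0,y)$ is integrable. It also holds for squared error on a Euclidean space when $E|X_0|^2<\infty$. The following are steerable plants:*

*(i) finite Markov decision processes in which every state can be reached from every other;*

*(ii) $F(s,y,x)=As+By+x$, with $(A,B)$ controllable;*

*(iii) $F(s,y,x)=G(s)+y+x$, with $G$ continuous and of at most linear growth.*

*In (ii) and (iii), the spaces are Euclidean, $c$ is a positive definite quadratic form, and the noise has a density and a finite second moment.*

*Proof.* For finite $\mathcal Y$, take $q$ to be the identity. For squared error, let $\Pi$ be the projection onto a large ball, and let $q(y)$ round $\Pi y$ to a finite $\gamma$-net of that ball. Then
$$|x-q(y)|\le|x-y|+|x-\Pi x|+\gamma.$$
So $e(x)=(1+1/\epsilon)(|x-\Pi x|+\gamma)^2$ works when the ball is large and $\gamma$ is small.

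For (i), draw $\tilde X$ with law $p$. Apply uniformly random actions until the state is $F(z',\tilde X)$. The chain is finite and irreducible, so the mean time is bounded. Take $\lambda(\alpha)=(|\alpha|+1)\log(2|\mathcal Y|)$.

For (ii), let $k$ be the state dimension and $f$ the noise density. Write $z'=(s',y')$ and $m'=As'+By'$. The rule makes repeated attempts of $k$ steps. In an attempt starting at time $t$,

$$S_{t+k}=u+N+X_{t+k},\qquad N=\sum_{i=1}^{k-1}A^{k-i}X_{t+i},$$

where $u$ is linear in $S_t$ and the $k$ actions.

Fix a point $v$ in the support of $N$, and a small $\gamma>0$. By controllability, the actions can be chosen at time $t$ so that $|u+v-m'|\le\gamma/2$. They can be taken from a fixed fine lattice, with size $O(1+|S_t|+|m'|)$.

With a fixed positive probability, $|N-v|\le\gamma/2$. The offset $o=u+N-m'$ then has $|o|\le\gamma$. In that case put $\tilde X=X_{t+k}+o$, and stop with probability $\min\{1,f(\tilde X)/f(\tilde X-o)\}$. If the rule has not stopped, a new attempt begins.

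Given $o$, the accepted value has sub-density $\min\{f(x),f(x-o)\}$. Translation is continuous in $L^1$, so for small $\gamma$ this has mass at least $1/(1+\epsilon)$. This proves (4), and shows that the number of attempts has a geometric tail.

The first attempt has expected cost $O(1+c(z)+c(z'))$. The cost of attempt $i+1$ is at most a constant times the sum of $1+c(z')$ and the squared disturbances of attempts $i$ and $i+1$. Those disturbances are independent of the event that attempt $i$ is made. Summing over $i$ bounds the expected cost as required.

Finally, take $\lambda(\alpha)=\lambda_0+\sum_t(\lambda_0+|\alpha_t|^2)$. For large $\lambda_0$ these lengths satisfy Kraft's inequality on lattice words, and (5) follows.

Case (iii) is the same, with $k=1$, $N=0$, $u=G(S_t)+Y_t$ and $m'=G(s')+y'$. ∎

The controller of Lemma 2 does not depend on the horizon. So for $D>D_0$, $R(D)$ is also the infimum over infinite-horizon policies. In case (ii), with centred Gaussian noise, $z_0=0$ and no cross term in the cost, the capacity $C(D)$ is therefore the value of the semidefinite program in [6, Theorem 2].

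Layering the code on top of an existing scheme, as in [1], gives a strong form of the data-rate theorem.

**Corollary 1.** *Under the assumptions of Theorem 1, let a causal encoder and a causal decoder or controller be joined by a discrete memoryless channel, used once per sample. Noiseless feedback and common randomness are allowed. If the capacity of the channel is less than $R(D)$, then $\Pr(d^n\le nD)\to0$ uniformly over all such schemes. For a plant the convergence is exponential.*

*Proof.* The scheme is a causal channel from $X^n$ to $Y^n$. Choose $\rho$ between the capacity and $R(D)$, and place the code of Theorem 1(a) around the scheme. The result is a feedback code of rate $\rho$ which is correct with probability at least $\Pr(d^n\le nD)-\delta_n$. At a fixed rate above capacity, the probability of correct decoding over a discrete memoryless channel is exponentially small, uniformly over feedback codes [19]. ∎

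The packing problem has the same answer when the unknown device uses no randomness.

**Corollary 2.** *Under the assumptions of Theorem 1, $C(D)$ is unchanged if the code is required to work only over deterministic causal channels which communicate $X$ within $D$.*

*Proof.* Rates below $R(D)$ remain achievable. Given codes of rate above $R(D)$, write the channel of Theorem 1(c) as $Y_t=f_t(X^t,V)$. Averaged over $V$, the sum of the excess-distortion probability and the probability of correct decoding tends to zero. For each $n$, fix a value of $V$ at which this sum is at most its mean. The resulting deterministic channel communicates $X$ within $D$ and defeats the codes. ∎

The covering problem does change if channels must be deterministic. For a fair binary i.i.d. source with Hamming distortion, deterministic causal codes need rate $(1-2D)\log2$ [20], which exceeds $R(D)$ for $0<D<1/2$. Theorem 1 therefore does not say that a noiseless link of rate $R(D)$ suffices at zero delay.

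The proof uses unlimited common randomness and gives no bound on the number $J$ of tests. Non-ergodic sources and partially observed plants are not treated.

## Appendix A. Intuitive explanation of the causal duality

This appendix is heuristic and is not used in any proof.

Let $x_{t+1}=ax_t+w_{t+1}$ be a Gauss-Markov source with innovation variance $\sigma^2$, under squared error. Fix the received sequence $y^n$, and put $e_t=x_t-y_t$.

An ordinary ball asks only that $e_t$ have empirical power at most $D$. A causal channel cannot know $w_{t+1}$ when it emits $y_t$. So a causal ball also asks that $e_t$ be empirically uncorrelated with $w_{t+1}$.

Measure the ball by specifying $x^n$ backwards in time. Once $x_{t+1}$ is given, so is

$$x_{t+1}-ay_t=ae_t+w_{t+1}.$$

The two terms on the right are uncorrelated, so this acts as a noisy measurement of $e_t$. It leaves a residual power of at most

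$$\frac{D\sigma^2}{a^2D+\sigma^2}.$$

The typical set of the source has the volume of a Euclidean ball of power $\sigma^2$ per coordinate. The ratio of the two volumes is about

$$\Big(\frac{D}{a^2D+\sigma^2}\Big)^{n/2}=\exp\Big(-\frac n2\log\big(a^2+\sigma^2/D\big)\Big).$$

The reciprocal of this ratio is roughly the number of causal balls needed to cover the source. It is also roughly the number of random codewords which can be used before a wrong one falls into the ball around $y^n$. The term $a^2$, absent from Shannon's formula, is the gain from knowing that the channel has no delay.
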